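# Sharp Dose-Response Bounds for Hidden Confounders under the Anchored Infinitesimal Sensitivity Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infinitesimal marginal sensitivity model bounds the effect of a continuous treatment through two assumptions: hidden confounding varies at a limited rate $\log\Gamma$ along the treatment axis, and it vanishes at an anchor dose of zero. Existing ignorance intervals for this model rest on a Taylor approximation. We solve the model exactly. For treatments in the unit interval, we obtain the sharp bounds for every propensity, outcome distribution and dose $t$ from a scalar differential equation. We then determine what can be achieved by reweighting outcomes according to rank, the device that is sharp for the binary marginal sensitivity model. It is sharp for all outcomes if and only if $\mathbb E\,\Gamma^{-|T-t|}\le\Gamma^{-|t|}$. We give the best rank-based bound explicitly, and prove that in the worst case it overstates the bias by the factor $(1+o(1))D/\log D$, where $D=|t|\log\Gamma\to\infty$. These last results also cover unbounded and vector-valued treatments.

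## 1 INTRODUCTION

People who receive different doses of a drug usually differ in other ways, and some of those differences go unrecorded. A dose-response curve learned from such data should come with a statement of how far hidden confounders could have moved it. Ideally that statement is a *sharp* interval, containing exactly the values compatible with the data and the assumptions.

Marmarelis et al. [2022] proposed the infinitesimal marginal sensitivity model (δMSM) for this purpose, together with an anchor at zero treatment. Their Theorem 1 bounds an *ignorance denominator*, which converts the observed outcome density into the potential-outcome density, for Beta propensities. It relies on a truncated Taylor series, on reliability weights with a tuning parameter, and on an extra assumption about a second derivative. We replace it with exact results that need none of these.

### 1.1 RELATED WORKS.

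For binary treatments, the marginal sensitivity model of Tan [2006] has sharp bounds that reweight outcomes on either side of a quantile [Dorn and Guo, 2023]. Frauen et al. [2023] obtained similar formulas for a class that includes the continuous model of Jesson et al. [2022]. Those models bound a density ratio, whereas the δMSM bounds its rate of change.

The closest work is the published version of the δMSM [Marmarelis et al., 2023], which extends the approximation to Gamma and Gaussian propensities. Dalal and Tchetgen Tchetgen [2025] constrain pairs of doses in a way that includes the δMSM inequality, and average quantile-based bounds computed one pair at a time. Zhang [2025] bounds the average derivative effect under the same inequality by tilting at the median. Neither uses the anchor. Zhang [2026] gives sharp bounds in a different model, based on smooth treatment response and selection.

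Several tools come from elsewhere. The shifted Laplace curve in Theorem 4 is known in differential privacy as the limit of many small likelihood-ratio constraints [Dong et al., 2022, Awan and Dong, 2022]. Rank-based bounds are Choquet integrals, or distortion risk measures [Choquet, 1954, Kusuoka, 2001]. Dual bounds that stay valid under inexact optimization appear in Dorn et al. [2025].

### 1.2 CONTRIBUTIONS.

We first find the exact range of the ignorance denominator and of every event probability (§2.2, Theorem 1). We then solve the problem for arbitrary outcomes (§3.1, Theorem 2) and give a linear program with an error guarantee. Finally we characterize when a rank-based formula can be sharp (Theorem 4), and determine its worst-case loss with the exact asymptotic constant (Theorem 5). The improvement over any bound that omits the anchor can be arbitrarily large (§4).

### 1.3 POTENTIAL OUTCOMES.

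Everything is conditional on fixed covariates $X=x$. Treatments lie in a convex set $\mathcal T\subseteq\mathbb R^n$ containing $0$, equipped with any norm $|\cdot|$. The original setting is $\mathcal T=[0,1]$. The assigned treatment $T$ has law $\pi$ with full support and density $p(\tau)$, the nominal propensity.

Fix a dose $t\neq0$. Let $P$ be the observed law of the outcome given $T=t$, and $Q$ the unknown law of the potential outcome $Y_t$. Outcomes lie in a standard Borel space. As in the earlier work, $P$ and $\pi$ are given. The target is $\mathbb E_Qf$ for a $P$-integrable function $f$.

**On notation.** An unsubscripted $\mathbb E$ averages over $T\sim\pi$. For a violation factor $\Gamma>1$, put
$$L=\log\Gamma,\qquad D=L|t|,\qquad \rho_0(\tau)=L|\tau|,\qquad\rho_t(\tau)=L|\tau-t|.$$
We write $\varphi(z)=e^{-|z|}/2$ and $\Phi$ for the **Laplace** density and distribution function. Note that $\varphi=\min(\Phi,1-\Phi)$.

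### 1.4 CONTINUOUS SENSITIVITY.

Let $\Lambda(\tau|y)=p(\tau|Y_t=y)/p(\tau)$. By Bayes' rule, the law of $Y_t$ given $T=\tau$ is $\Lambda(\tau|y)\,Q(\mathrm dy)$. At $\tau=t$ this law is $P$.

**Definition 1** (The δMSM; Marmarelis et al., 2022). Let $\mathcal C$ be the convex cone of functions $F\ge0$ with $F(\tau)\le\Gamma^{|\tau-\tau'|}F(\tau')$ for all $\tau,\tau'\in\mathcal T$. The δMSM requires $\Lambda(\cdot|y)\in\mathcal C$.

This is the integrated form of $|\partial_\tau\log\Lambda|\le L$. On $[0,1]$, insisting on differentiability does not change the bounds (Proposition 3).

## 2 THE FRAMEWORK

We keep the first two assumptions of Marmarelis et al. [2022] and drop their third.

**Assumption 1** (Bounded Confounding). The δMSM holds with factor $\Gamma$.

**Assumption 2** (Anchor). $\Lambda(0|y)=1$.

### 2.1 AN EXACT REFORMULATION.

Call $R\in\mathcal C$ a *profile* if
$$R(t)=1,\qquad R(0)=\mathbb E R(T).\tag{1}$$
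A measurable function $R(\tau,y)$ is an *admissible family* if $R(\cdot,y)$ is a profile for $P$-almost every $y$, and $\mathbb E_PR(\tau,Y)=1$ for every $\tau$.

**Lemma 1.** *The laws of $Y_t$ compatible with the data and Assumptions 1 and 2 form the convex set*
$$\mathcal Q=\{R(0,y)\,P(\mathrm dy):R\text{ admissible}\}.$$

*Proof.* Given the model, $R(\tau,y)=\Lambda(\tau|y)/\Lambda(t|y)$ is admissible, because $\mathbb E\Lambda(T|y)=1=\Lambda(0|y)$ and $R(\tau,\cdot)P$ is a conditional law.

Conversely, give $(T,Y_t)$ the joint law $R(\tau,y)\,\pi(\mathrm d\tau)P(\mathrm dy)$. By (1), $Y_t$ has law $R(0,\cdot)P$, its law given $T=t$ is $P$, and $\Lambda(\tau|y)=R(\tau,y)/R(0,y)$. Draw the other potential outcomes from their observed laws, independently of $T$. Both assumptions then hold and the data are reproduced. Convexity holds because all the constraints are linear. ∎

The exact ignorance denominator is therefore $d(t|y)=\mathrm dP/\mathrm dQ=1/R(0,y)$.

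### 2.2 DENOMINATORS AND EVENTS.

For $u\in(0,1)$ and $b=\Phi^{-1}(u)$, define $z_{a,b}=\min(a+\rho_0,\ b+\rho_t)$ and
$$g(u)=\max\big\{\Phi(a):\ b\le a\le b+D,\ \ \Phi(a)\le\mathbb E\,\Phi(z_{a,b}(T))\big\}.\tag{2}$$
Set $g(0)=0$, $g(1)=1$ and $G(u)=g(u)-u$.

**Theorem 1** (Sharp Denominators and Events).

*(a) Let $\mathcal T=[0,1]$ and*
$$J_\pm(\sigma)=\frac{1-\mathbb E[\Gamma^{\pm T};\,T\le\sigma]}{\mathbb E[\Gamma^{\pm|T-t|};\,T>\sigma]}.$$
*Then $d_-\le d(t|y)\le d_+$ almost surely, where*
$$d_-=\max\Big\{\Gamma^{-t},\max_{0\le\sigma\le t/2}J_+(\sigma)\Big\},\qquad d_+=\min\Big\{\Gamma^{t},\min_{0\le\sigma\le t/2}J_-(\sigma)\Big\}.$$
*Every value in $[d_-,d_+]$ can be attained throughout any given event of $P$-probability at most $1/(2\Gamma)$.*

*(b) For any $\mathcal T$, if $P(A)=u$ then $\{Q(A):Q\in\mathcal Q\}=[1-g(1-u),\,g(u)]$. The function $G$ is concave and continuous.*

The proof is in §A. For a Beta$(\alpha,\beta)$ propensity, let $I_c(\sigma)=\mathbb E[e^{cT};T\le\sigma]$. This is the incomplete version of Kummer's function $I_c(1)={}_1F_1(\alpha;\alpha+\beta;c)$. With $c=\pm L$,
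$$J_\pm(\sigma)=\frac{1-I_c(\sigma)}{e^{ct}[I_{-c}(t)-I_{-c}(\sigma)]+e^{-ct}[I_c(1)-I_c(t)]}.$$

## 3 COMPUTING THE IGNORANCE INTERVALS

Define the largest bias
$$\Delta(f)=\sup_{Q\in\mathcal Q}\mathbb E_Qf-\mathbb E_Pf.$$
The sharp interval runs from $\mathbb E_Pf-\Delta(-f)$ to $\mathbb E_Pf+\Delta(f)$. Theorem 1 does not determine it, because the extremes for different events may be incompatible.

### 3.1 THE SHARP INTERVAL.

Let $\mathcal T=[0,1]$. Given a continuous function $m$ and numbers $z,\lambda$, consider the equation
$$\psi'(\tau)=L\,|\psi(\tau)-m(\tau)|+\lambda\,p(\tau).\tag{3}$$
Let $\psi_0$ and $\psi_1$ be its unique absolutely continuous solutions with $\psi_0(0)=z-\lambda$ and $\psi_1(1)=0$. Put
$$V_m(z)=\inf_{\lambda\in\mathbb R}\{\psi_0(t)-\psi_1(t)\}.$$

**Theorem 2** (Sharp Bounds for All Outcomes). *For every propensity on $[0,1]$, every $P$ and every integrable $f$,*
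$$\max_{Q\in\mathcal Q}\mathbb E_Qf=\inf_{m\in C[0,1]}\mathbb E_P\,V_m(f(Y)),$$
*and the maximum is attained.*

In particular, any choice of $m$ and of $\lambda=\lambda(z)$ certifies a valid upper bound. The same value can be approached from below. Fix a grid of mesh $h$ containing $0,t,1$, and let $\Delta_h(f)$ be the largest bias over admissible families that are piecewise linear on the grid. For finitely supported $P$ this is a finite linear program, since $|R'|\le LR$ need only be checked at the ends of each cell.

**Proposition 3** (Accuracy). *We have $0\le\Delta(f)-\Delta_h(f)\le Ch\,\mathbb E_P|f|$, where $C$ depends only on $\Gamma$ and $\mathbb ET$. Moreover, $\Delta(f)$ is approached by admissible families that are smooth in $\tau$.*

Both proofs are in §B.

### 3.2 THE REACH OF RANK-BASED FORMULAS.

Call a bound on the bias *rank-based* if it has the form $\int_{\mathbb R}H(P(f>z))\,\mathrm dz$, where $H$ may depend on $\pi,t,\Gamma$ but not on $f$ or $P$. Quantile-based bounds and their averages have this form.

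Since $\mathbb E_Qf-\mathbb E_Pf=\int[Q(f>z)-P(f>z)]\,\mathrm dz$, Theorem 1(b) gives
$$\Delta(f)\le\overline\Delta(f):=\int_{\mathbb R}G(P(f>z))\,\mathrm dz.\tag{4}$$
Testing on indicators shows that every valid rank-based bound has $H\ge G$. So $\overline\Delta$ is the best one. Given $G$, it is computed from a sample by sorting.

**Theorem 4** (The Threshold). *For any $\mathcal T$, consider the condition*
$$\mathbb E\,\Gamma^{-|T-t|}\le\Gamma^{-|t|}.\tag{5}$$

*(a) If (5) holds, then $g(u)=\Phi(\Phi^{-1}(u)+D)$, and $\Delta(f)=\overline\Delta(f)$ for all $P$ and $f$.*

*(b) If (5) fails and $P$ is atomless, then $\Delta(f)<\overline\Delta(f)$ for some $f$ taking three values. No valid rank-based bound is then sharp.*

On $[0,1]$, condition (5) fails for every propensity once $t\ge1/2$. It is therefore important to know how much (4) loses.

**Theorem 5** (The Price of Ranking). *For any $\mathcal T,\pi,P$ and $f$:*

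*(a) If $\bar\rho=\sup_{\mathcal T}\rho_t$ is finite, then $\overline\Delta(f)\le\big[1+\tfrac14\log(2e^{\bar\rho}-1)\big]\Delta(f)$.*

*(b) If $K\ge2$ is an integer with $K^K\ge e^D$, then $\overline\Delta(f)\le(K+10)\,\Delta(f)$.*

*(c) The supremum of $\overline\Delta(f)/\Delta(f)$ over all problems with a given $D$ and $\Delta(f)>0$ is*
$$(1+o(1))\,\frac{D}{\log D}\qquad(D\to\infty).$$
*This remains true when restricted to $\mathcal T=[0,1]$, $t=1/3$ and smooth positive propensities.*

On the unit interval $e^{\bar\rho}\le\Gamma$, so the factor in (a) is below $1.28$ at $\Gamma=2$ and below $1.74$ at $\Gamma=10$. Part (b) does not depend on the dimension or the tails of the treatment, and covers Gamma and Gaussian propensities. The proofs are in §C and §D.

## 4 TWO WORKED EXAMPLES

**A uniform propensity.** Let $T$ be uniform on $[0,1]$ and $t=1$. Theorem 1 gives
$$d_-=\big(\sqrt\Gamma-\sqrt{\Gamma-1-L}\big)^2,\qquad d_+=\big(1+\sqrt{1-\Gamma+\Gamma L}\big)^2/\Gamma.$$
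At $\Gamma=2$ the range is approximately $[0.740,1.315]$.

The upper denominator of Marmarelis et al. [2023, Eq. 8] is at least $\mathbb E_q\Gamma^{\tau}+L\Gamma^t|\mathbb E_q(\tau-t)|$, where $q$ is their weighted propensity. By convexity this is always at least $\Gamma^t$, which here is $2$.

**A polarized propensity.** Let $T\sim\text{Beta}(\alpha,\alpha)$ with $\alpha\to0$, and fix $t=1$ and $\Gamma$. Profiles are $L\Gamma$-Lipschitz, so (1) gives $R(0)=\frac12(R(0)+1)+o(1)$ uniformly. Hence $d_\pm\to1$, and the sharp interval shrinks to a point.

Without the anchor, an event of observed probability $u=\Phi(b)$ may have probability $\Phi(b+\rho_t(\tau))$ given $T=\tau$. Its bias then tends to $\frac12[\Phi(b+D)-u]>0$. So every bound that is valid under Assumption 1 alone, including that of Dalal and Tchetgen Tchetgen [2025], is wider than ours by an unbounded factor.

## 5 DISCUSSION

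The anchor was introduced to make the original derivation tractable, but it is a substantive assumption. It can nearly identify the response, and it is the constraint that makes extremes for different events incompatible in Theorem 4(b). Its plausibility deserves scrutiny in each application.

**Future work.** Our results concern identification at each fixed $(t,x)$. We have not studied estimation of $P$ and $\pi$, or restrictions linking potential outcomes at different doses.

## 6 CONCLUSION

The anchored δMSM on the unit interval has an exact solution for every outcome distribution. Condition (5) decides whether that solution reduces to reweighting by rank. When it does not, the best rank-based formula loses a factor whose worst case we determined asymptotically.

## A PROOF OF THEOREM 1

Both parts use the extremal Lipschitz extensions of McShane [1934].

**Part (a).** A function $\Lambda\in\mathcal C$ with $\Lambda(0)=1$ and $\Lambda(t)=d$ exists exactly when $\Gamma^{-t}\le d\le\Gamma^t$. The least and greatest such functions are
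$$\Lambda_-=\max(\Gamma^{-\tau},d\,\Gamma^{-|\tau-t|}),\qquad\Lambda_+=\min(\Gamma^{\tau},d\,\Gamma^{|\tau-t|}).$$
By taking convex combinations, one with mean $1$ exists exactly when $\mathbb E\Lambda_-\le1\le\mathbb E\Lambda_+$.

For $d\le1$ the first inequality is automatic. The function $\Lambda_+$ changes branch at $(t+\log_\Gamma d)/2\in[0,t/2]$, so
$$\mathbb E\Lambda_+=\min_{0\le\sigma\le t/2}\big\{\mathbb E[\Gamma^T;T\le\sigma]+d\,\mathbb E[\Gamma^{|T-t|};T>\sigma]\big\}.$$
This is at least $1$ exactly when $d\ge\max J_+$. For $d\ge1$ the second inequality is automatic, and in the same way the first is equivalent to $d\le\min J_-$. The value $d=1$ is always feasible. Thus a profile with $R(0)=1/d$ exists exactly when $d\in[d_-,d_+]$.

Given such a profile and $u=P(A)\le1/(2\Gamma)$, use $R$ on $A$ and $(1-uR)/(1-u)$ off $A$. Since $uR\le1/2$, we have $|uR'|\le L(1-uR)$. The family is therefore admissible.

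**Part (b).** Call $S$ an *event path* if $S,1-S\in\mathcal C$ and $S(0)=\mathbb ES(T)$. For admissible $R$ and any $0\le\zeta\le1$, the function $S(\tau)=\mathbb E_P[\zeta(Y)R(\tau,Y)]$ is an event path. Conversely, an event path with $S(t)=u=P(A)\in(0,1)$ yields an admissible *binary family*, equal to $S/u$ on $A$ and $(1-S)/(1-u)$ off $A$. This family has $Q(A)=S(0)$.

Along a unit-speed line segment, $S,1-S\in\mathcal C$ means $|S'|\le L\min(S,1-S)$. Equivalently, $\Phi^{-1}(S)$ is $L$-Lipschitz. If $S(t)=\Phi(b)$ and $S(0)=\Phi(a)$ with $a\ge b$, it follows that $a\le b+D$ and $S\le\Phi(z_{a,b})$. Hence $a$ satisfies the constraints in (2).

Conversely, let $a$ satisfy them. Both $\Phi(z_{a,b})$ and $\Phi(\max(a-\rho_0,b-\rho_t))$ equal $\Phi(a)$ at $0$ and $u$ at $t$. The first has mean at least $\Phi(a)$, and the second is everywhere at most $\Phi(a)$. A convex combination is therefore an event path.

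This proves the upper endpoint, and the attaining path depends measurably on $u$. Complements give the lower endpoint, and convexity fills the interval.

Event paths form a convex set, so $g$ is concave. Continuity at the endpoints follows from
$$0\le G(u)\le\Phi(b+D)-u\le\min\{(e^D-1)u,\ (1-e^{-D})(1-u)\}.\tag{6}$$
∎

## B PROOFS OF THEOREM 2 AND PROPOSITION 3

We use the following case of the minimax theorem [Sion, 1958]. If a function is affine and continuous in each of two variables ranging over convex sets, and the first set is compact, then the maximum over the first variable commutes with the infimum over the second.

**One outcome value.** Let $\mathcal R_0=\{R\in\mathcal C:R(t)=1\}$, and let $\mathcal R\subseteq\mathcal R_0$ be the set of profiles. Both are closed, bounded and convex in the Sobolev space $H^1[0,1]$, hence weakly compact.

For $R\in\mathcal R_0$ and any solution $\psi$ of (3),
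$$(\psi R)'-\lambda pR-mR'=L|\psi-m|R+(\psi-m)R'\ge0.$$
Take $\psi=\psi_0$ on $[0,t]$ and $\psi=\psi_1$ on $(t,1]$. Integrating over the two pieces gives
$$zR(0)+\int_0^1mR'+\lambda\,[\mathbb ER(T)-R(0)]\le\psi_0(t)-\psi_1(t).$$
Equality holds for $R(\tau)=\exp\{-L\int_t^\tau\operatorname{sgn}(\psi-m)\}$, which belongs to $\mathcal R_0$. Minimax in $(R,\lambda)$ now yields
$$V_m(z)=\max_{R\in\mathcal R}\Big\{zR(0)+\int_0^1mR'\Big\}.\tag{7}$$

**All outcome values.** Let $\mathcal A$ be the set of measurable maps $y\mapsto R(\cdot,y)\in\mathcal R$. It is closed, bounded and convex in $L^2(P;H^1)$, hence weakly compact. Put
$$\mathcal L(R,m)=\mathbb E_P\Big[f(Y)R(0,Y)+\int_0^1m(\tau)\,\partial_\tau R(\tau,Y)\,\mathrm d\tau\Big].$$
This is weakly continuous on $\mathcal A$, because $R(0,\cdot)\le\Gamma$ and $f$ is an $L^1$ limit of bounded functions.

The infimum of $\mathcal L$ over $m$ is $-\infty$ unless $\mathbb E_PR(\tau,Y)$ is constant in $\tau$. Since $R(t,\cdot)=1$, that condition is admissibility. Thus
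$$\max_{Q\in\mathcal Q}\mathbb E_Qf=\max_{\mathcal A}\inf_m\mathcal L=\inf_m\max_{\mathcal A}\mathcal L.$$

By (7), $\max_{\mathcal A}\mathcal L\le\mathbb E_PV_m(f(Y))$. For the reverse inequality, fix a dense sequence in $\mathcal R$, and assign to each $y$ its first member that is $\epsilon$-optimal in (7) for $z=f(y)$. This assignment is measurable. Letting $\epsilon\to0$ proves Theorem 2. ∎

**Discretization.** Let $R$ be admissible. Let $\tilde R$ be its piecewise linear interpolant in $\tau$, or its mollification at scale $h$ after constant extension beyond $[0,1]$. With $\epsilon=L\Gamma h$, in either case
$$|\tilde R-R|\le\epsilon,\qquad|\tilde R'|\le L(\tilde R+\epsilon),\qquad\mathbb E_P\tilde R(\tau,Y)=1.$$
For each $y$, set
$$k=\frac{\tilde R(0)-\mathbb E\tilde R(T)}{\mathbb ET},\qquad\hat R=\tilde R+1-\tilde R(t)+k(\tau-t).$$
Then $|k|\le2\epsilon/\mathbb ET$. Also $\hat R$ satisfies (1) and has $P$-mean $1$ at every $\tau$.

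With $\eta=2\epsilon+2\epsilon(1+1/L)/\mathbb ET$, we have $|\hat R'|\le L(\hat R+\eta)$. Hence $(\hat R+\eta)/(1+\eta)$ is admissible. It is uniformly within $Ch$ of $R$, which proves Proposition 3. ∎

## C PROOF OF THEOREM 4

**Gain curves.** For an integrable random variable $Z$, define
$$H_Z(u)=\sup\{\operatorname{Cov}(\zeta,Z):0\le\zeta\le1,\ \zeta\text{ has mean }u\}.$$
The supremum selects the top $u$-fraction of $Z$. So $H_Z$ is concave and continuous, and vanishes at $0$ and $1$.

For equal means, $H_Z\le H_{Z'}$ is the convex order. By Strassen [1965], there is then a coupling in which $Z$ is the conditional mean of $Z'$ given $Z$. On standard Borel spaces this gives a Markov kernel $N$ from the space of $Z$ to that of $Z'$, carrying the first probability measure to the second, with $NZ'=Z$ almost surely. Applying $N$ to a family preserves admissibility, because all the constraints are linear.

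Call a function $H$ *attainable* if $H\le H_{R(0,\cdot)}$ for an admissible family on some standard Borel probability space. By §A, every attainable $H$ satisfies $H\le G$.

**Lemma 2.** *Convex combinations of attainable functions are attainable. If $G/\kappa$ is attainable, then $\overline\Delta(f)\le\kappa\Delta(f)$ for all $P$ and $f$.*

*Proof.* Let $H$ be attainable, concave and continuous, with $H(0)=H(1)=0$. The function $1+H'$ on the uniform space $[0,1]$ has gain curve $H$. Strassen's theorem therefore gives an admissible family on that space with $R(0,\cdot)=1+H'$. Applying this to gain curves and averaging the resulting families proves the first claim.

For the second, take $H=G/\kappa$. Couple $Y\sim P$ with a uniform $U$ so that $f(Y)$ is a nonincreasing function of $U$. Condition the family on $Y$. The resulting $Q$ satisfies $Q(f>z)-P(f>z)=G(P(f>z))/\kappa$ for every $z$. ∎

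Let $\ell_s(v)=\varphi(v-s)/\varphi(v)$ for $s\ge0$. It is nondecreasing in $v$, and $\log\ell_s$ is $1$-Lipschitz in $s$. Under the Laplace law its gain curve is
$$F_s(u)=\Phi(\Phi^{-1}(u)+s)-u.$$

**Part (a).** Write $s=\rho_t(T)$ and $k_s=\ell_s/\ell_D$. Let $\nu$ be the Laplace law centered at $D$, so that each $k_s$ has $\nu$-mean $1$. Define
$$\xi(v)=1-\mathbb E[k_s(v);\,s\le D],\qquad\xi^*(v)=\mathbb E[k_s(v);\,s>D].$$
Both are nondecreasing, they have equal $\nu$-means, and $\xi-\xi^*=1-\mathbb Ek_s$.

For $v\le D$ we have $k_s(v)\le e^{D-s}$, so (5) gives $\xi-\xi^*\ge0$. On $v\ge D$ every $k_s$ is nondecreasing, so $\xi-\xi^*$ is nonincreasing there. The difference thus changes sign at most once, from positive to negative. Its upper-tail integrals are nonpositive, which means $H_\xi\le H_{\xi^*}$.

Take a $\nu$-preserving kernel $N$ with $N\xi^*=\xi$, and set
$$R(\tau,\cdot)=\begin{cases}\ell_{\rho_t(\tau)},&\rho_t(\tau)\le D,\\ \ell_D\cdot Nk_{\rho_t(\tau)},&\rho_t(\tau)>D.\end{cases}$$
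The branches agree at $\rho_t=D$, so $R(\cdot,v)\in\mathcal C$. Also $R(t,\cdot)=1$, and each $R(\tau,\cdot)$ has mean $1$ under the standard Laplace law. Finally,
$$\mathbb ER(T,\cdot)=\ell_D\,(1-\xi+N\xi^*)=\ell_D=R(0,\cdot).$$
So $F_D$ is attainable. Together with (6) this gives $G=F_D$, and Lemma 2 applies with $\kappa=1$.

**Part (b).** Let $h(b)=\Phi^{-1}(g(\Phi(b)))-b$, a continuous function with values in $[0,D]$.

*Extremal paths are forced.* If $h(b)<D$, maximality in (2) gives $\mathbb E\Phi(z_{a,b}(T))=\Phi(a)$ at $a=b+h(b)$. An attaining event path lies below $\Phi(z_{a,b})$ and has the same mean. By continuity and full support, the two coincide.

If $h(b)=D$, the Lipschitz condition alone fixes the path on the segment from $0$ to $t$. In both cases, with that segment parametrized by $\rho=\rho_0\in[0,D]$, the path is $\Phi(z_b)$, where
$$z_b(\rho)=b+\min(h(b)+\rho,\ D-\rho).\tag{8}$$

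*The function $h$ is not constant.* For $b=0$ and $a=D$, the inequality in (2) is exactly (5). Hence $h(0)<D$.

Suppose $h\equiv h_0<D$, and put $W=\min(\rho_0,\rho_t-h_0)$. Then $\mathbb E\Phi(a+W(T))=\Phi(a)$ for every $a$. Taking $a=h_0$ gives $\mathbb Ee^{-W}=1$. Dividing by $\Phi(a)$ and letting $a\to-\infty$ gives $\mathbb Ee^{W}\le1$, by Fatou's lemma. So $\mathbb E\cosh W\le1$, and $W\equiv0$. But $W(t)=-h_0$ forces $h_0=0$, and then $W(t/2)=D/2$, a contradiction.

*Nearby extremes conflict.* Since $h$ is not locally constant, there are $b_j\to b$ with $h(b_j)\ne h(b)$. Take nested events of probabilities $\Phi(b)$ and $\Phi(b_j)$, and let $f$ be the sum of their indicators.

Suppose $\Delta(f)=\overline\Delta(f)$. Along a maximizing sequence of admissible families, the two event paths are uniformly Lipschitz, so a subsequence converges pointwise. The limits are event paths, both extremal, and their absolute difference $M$ lies in $\mathcal C$.

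By (8), $M=|\Phi(z_b)-\Phi(z_{b_j})|$ on the segment. Between the distinct turning points $(D-h(b))/2$ and $(D-h(b_j))/2$, the two paths move in opposite directions. There
$$\varphi(|b|+D)\le\varphi(z_b)+\varphi(z_{b_j})=|\mathrm dM/\mathrm d\rho|\le M\le|b-b_j|+|h(b)-h(b_j)|.$$
This fails for large $j$. ∎

## D PROOF OF THEOREM 5

By Lemma 2, parts (a) and (b) follow once $G/\kappa$ is attainable for the stated factor $\kappa$. We may assume $G\not\equiv0$, so that $G>0$ on $(0,1)$.

Let $R_v$ be an extremal binary family for the event $[0,v]$ in the uniform space $[0,1]$. Its gain curve is the tent
$$B_v(u)=G(v)\min\Big(\frac uv,\frac{1-u}{1-v}\Big).$$

**Part (a).** Put $v_0=e^{-\bar\rho}/2$. For $u\le v_0$, every argument of $\Phi$ in (2) is nonpositive. For $u\ge1/2$, every argument is nonnegative. In each case the constraints involve only $a-b$. So $G$ is linear on $[0,v_0]$ and on $[1/2,1]$.

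Green's representation of a concave function gives
$$G=\int B_v\,\mu(\mathrm dv),\qquad\mu(\mathrm dv)=-\frac{v(1-v)}{G(v)}\,G''(\mathrm dv).$$
Let $\kappa$ be the total mass of $\mu$. Averaging the families $R_v$ against $\mu/\kappa$ produces $R(0,\cdot)=1+G'/\kappa$. So $G/\kappa$ is attainable.

To bound $\kappa$, set $\theta(v)=v+v(1-v)G'(v)/G(v)$. It equals $1$ on $(0,v_0)$ and $0$ on $(1/2,1)$. Differentiating in the sense of measures,
$$\mu(\mathrm dv)=-\mathrm d\theta+\frac{\theta(1-\theta)}{v(1-v)}\,\mathrm dv.$$
Since $\theta(1-\theta)\le1/4$,
$$\kappa\le1+\frac14\int_{v_0}^{1/2}\frac{\mathrm dv}{v(1-v)}=1+\frac14\log(2e^{\bar\rho}-1).$$

**Part (b), large gains.** We discretize $G(u)/u$ geometrically, a standard device in interpolation theory [Brudnyi and Krugljak, 1991]. For $j=1,\dots,K$, let $v_j$ maximize $G$ on $\{u>0:G(u)\ge K^{j-1}u\}$.

Form a probability space from $K$ disjoint copies of $[0,1]$, each of mass $1/K$. On copy $j$ use $R_{v_j}$, or the constant family if the set defining $v_j$ is empty. This is admissible. Call its gain curve $H_1$.

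Suppose $G(u)\ge u>0$. By (6), $u\le1/2$, and $K^{j-1}u\le G(u)<K^ju$ for some $j\le K$. Select mass $u$, first from $[0,v_j]$ in copy $j$, and then uniformly from the other copies. Those copies have total mass at least $1/2$ and contribute zero gain. Hence
$$H_1(u)\ge\min\Big(\frac{uG(v_j)}{v_j},\frac{G(v_j)}K\Big)\ge\frac{G(u)}K.\tag{9}$$

**Part (b), small gains.** We show that $\tilde G/10$ is attainable, where $\tilde G(u)=\min(G(u),u)$. Put
$$w=\min(1,D),\qquad\chi=(1-\rho_0/w)_+,\qquad\delta=1-\mathbb E\chi(T),\qquad\rho_\wedge=\min(\rho_0,\rho_t).$$
By (6), $\tilde G(u)\le2w\min(u,1-u)$. By concavity, $|\tilde G'|\le2w$. We claim that
$$\delta\,\tilde G(u)\le6\,\mathbb EF_{\rho_\wedge(T)}(u).\tag{10}$$

Write $\gamma=\tilde G(u)$, $u=\Phi(b)$ and $u+\gamma=\Phi(a)$. Since $F_s$ is concave and $\gamma\le u$, we have $F_s(u+\gamma)\le2F_s(u)$. Also
$$F_s(u)\ge\varphi(b)(1-e^{-s})\ge\tfrac12\varphi(b)\min(s,1),$$
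which gives $\gamma(1-\chi)\le2\varphi(b)\min(\rho_0,w)\le4F_{\rho_0}(u)$.

Where $\rho_0<\rho_t$, these inequalities give
$$\Phi(z_{a,b})-u\le\gamma+F_{\rho_0}(u+\gamma)\le\gamma\chi+6F_{\rho_\wedge}(u).$$
Elsewhere $\Phi(z_{a,b})-u\le F_{\rho_t}(u)$, so the same final bound holds. Because $u+\gamma\le g(u)$, §A shows that $\gamma\le\mathbb E\Phi(z_{a,b}(T))-u$. Taking expectations proves (10).

Now consider the family $\ell_{\rho_\wedge(\tau)}(v)$ under the Laplace law. It lies in $\mathcal C$, has mean $1$ at each $\tau$, and equals $1$ at $\tau=0$ and $\tau=t$. Its $\pi$-average is nondecreasing in $v$, with gain curve $\mathbb EF_{\rho_\wedge(T)}$.

Let $c=\tilde G'/6$, so that $|c|\le w/3$. By (10) and Strassen's theorem, there is a family $R^1$ on the uniform space with those same three properties and with $\mathbb ER^1(T,\cdot)=1+\delta c$. Set
$$R=\tfrac35\big(R^1+c\chi+\tfrac23\big).$$
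Then $R(t,\cdot)=1$, each $R(\tau,\cdot)$ has mean $1$, and
$$\mathbb ER(T,\cdot)=R(0,\cdot)=1+\tilde G'/10.$$
Since $\chi$ is $(L/w)$-Lipschitz, along any unit-speed segment we have $|R'|\le\frac35L(R^1+\frac13)\le LR$. So $R$ is admissible and $\tilde G/10$ is attainable.

By Lemma 2, $(KH_1+\tilde G)/(K+10)$ is attainable. By (9), it is at least $G/(K+10)$. This proves (b).

**Part (c).** The least $K$ allowed in (b) is $(1+o(1))D/\log D$, which gives the upper bound. For the lower bound, we construct $K$ events whose extremes all draw on the same rare dose.

*The construction.* Take $\mathcal T=[0,1]$, $t=1/3$ and $D$ large. Let $M=\lceil\log D\rceil$, and now let $K$ be the largest integer with $(KM^2)^K\le e^D$. Then $K\sim D/\log D$ and $K\log M=o(D)$. Define
$$r_k=M^K(KM)^{k-1}\ \ (1\le k\le K+1),\qquad C_k=M^{k-K},\quad n_k=\sqrt{e^D/r_k}\ \ (1\le k\le K).$$
Thus $r_{K+1}\le e^D$ and $2\le n_k\le e^{D/2}$. Put $C_0=0$, $c_k=C_k-C_{k-1}$ and $\varepsilon=C_1e^{-D/2}/2$. Note that $\sum_kc_k=1$.

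Choose $\tau_k\in(0,t)$ with $e^{\rho_0(\tau_k)}=n_k$, so that $e^{\rho_t(\tau_k)}=n_kr_k$. Let $\pi^\circ$ put mass $c_k/n_k$ at $\tau_k$, mass $\varepsilon$ at $1$, and the remaining mass $\omega\in(0,1)$ at $t$. We take $\pi$ to have a smooth positive density and to be sufficiently close to $\pi^\circ$ in Wasserstein distance.

*Each event separately.* Put $q_k=(1-1/M)\varepsilon/C_k$ and $u_k=q_k/r_{k+1}$. Let $a=\log(2q_k)$ and $b=\log(2u_k)$, so that $0\le a-b\le D$.

For $j>k$ we have $\Phi(z_{a,b}(\tau_j))=q_kn_j$, because $r_j\ge r_{k+1}$ and $q_kn_j\le1/2$. At the far dose,
$$z_{a,b}(1)=b+2D\ge D/2-K\log M-\log2\ge\log M.$$
Therefore
$$\int\Phi(z_{a,b})\,\mathrm d\pi^\circ\ge(1-C_k)q_k+\varepsilon(1-1/M)+\omega u_k>q_k.$$
These finitely many strict inequalities persist under $\pi$. So $g(u_k)\ge q_k$.

Take events $A_1\supset\dots\supset A_K$ with $P(A_k)=u_k$, and let $f=\sum_kC_k\mathbf 1_{A_k}$. Then
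$$\overline\Delta(f)=\sum_kC_kG(u_k)\ge K\varepsilon(1-1/M)^2.$$

*All events together.* A profile with $R(0)=r$ satisfies $R(\tau_j)\le n_j\min(r,r_j)$. Profiles are $L\Gamma$-Lipschitz, so we may choose $\pi$ close enough that their means under $\pi$ and $\pi^\circ$ differ by at most $1-\omega$. Then (1) gives, for every $k$,
$$r\le\sum_jc_j\min(r,r_j)+\varepsilon R(1)+1\le C_kr_k+(1-C_k)r+\varepsilon R(1)+1.$$
Since $C_kr_k\ge1$, it follows that $C_kR(0)\le\varepsilon R(1)+2C_kr_k$.

On $A_k\setminus A_{k+1}$, with $A_{K+1}=\emptyset$, we have $f\le C_k/(1-1/M)$. Using $\mathbb E_PR(1,Y)=1$ and $C_kr_ku_k\le\varepsilon/(KM)$, every $Q\in\mathcal Q$ satisfies
$$\mathbb E_Qf\le\frac{\varepsilon+2\sum_kC_kr_ku_k}{1-1/M}\le\varepsilon\,\frac{1+2/M}{1-1/M}.$$
As $f\ge0$, the same bound holds for $\Delta(f)$, which is positive by (b). Hence
$$\frac{\overline\Delta(f)}{\Delta(f)}\ge K\,\frac{(1-1/M)^3}{1+2/M}=(1+o(1))\frac D{\log D}.$$
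∎
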